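# Permutation Exploration for Stochastic Bandits with Unknown Reward Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampling policies attain the Lai–Robbins regret constant without being told which natural exponential family generates the rewards. We show that this adaptivity extends far beyond exponential families. Our policy, `PermDuel`, compares arms through a permutation statistic and uses no tuning parameter, pseudo-rewards or forced-exploration schedule. With a rank statistic, it attains the Lai–Robbins constant in all monotone likelihood ratio families at once. More generally, whenever the best arm stochastically dominates the others, it attains the exact optimal constant, which we identify. Under the same condition it is minimax optimal, up to logarithms, for heavy tails of unknown order and scale. With a residual statistic, it matches a learner who knows the noise law in every location model and every atomless location–scale model, provided that learner's constant is continuous in the best mean. The asymptotic results need only finite means. The main tool is a distribution-free deviation inequality for the two-sample likelihood ratio of stochastic order that does not depend on the size of the reference sample.

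## 1 Introduction

In a stochastic bandit, a good policy pulls each suboptimal arm about $(\log T)/D$ times in $T$ rounds. The best possible $D$ is a Kullback–Leibler divergence determined by the family of reward laws [Lai and Robbins, 1985; Burnetas and Katehakis, 1996]. Classical optimal policies use that family to build their confidence bounds or posteriors. In applications, one may be willing to assume that the arms are ordered, or that they share a noise shape, without being able to name the family.

Chan [2020] and Baudry et al. [2020] showed that the family can sometimes be left unspecified. Their sub-sampling policies are optimal in every one-parameter natural exponential family. These policies compare sample means, which are sufficient statistics in such families. For Laplace, logistic, log-normal or Student rewards the sample mean loses information, and their guarantees miss the optimal constant or do not apply. **Can a policy that does not know the reward family be asymptotically optimal outside exponential families?**

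**Contributions.** We answer this question positively for ordered, location and location–scale models. To our knowledge, no earlier policy attains the constants below over these classes.

- We find the optimal constant when the only assumption is that the best arm stochastically dominates the others, and attain it using ranks alone (Theorem 5.1). For finite divergences, it equals the Lai–Robbins constant if and only if the likelihood ratio is monotone (Corollary 5.2).
- The same policy has regret $\tilde O(\sigma K^{1-1/p}T^{1/p}+\sum_k\Delta_k)$ when the $p$-th central moments are at most $\sigma^p$, without knowing $p\in(1,2]$ or $\sigma$ (Theorem 5.3).
- In location and location–scale models, we attain the known-noise constant without knowing the noise (Theorem 5.4).

**Related Works.** Optimal policies are available for known exponential families [Cappé et al., 2013], for Gaussian arms with unknown variances [Cowan et al., 2018; Chan, 2020], and for uniform arms with unknown supports [Cowan and Katehakis, 2015]. Nonparametric policies use a known bound on the support, a moment or the kurtosis [Honda and Takemura, 2015; Agrawal et al., 2021; Lattimore, 2017]. Their constants reflect the whole nonparametric class, not the smaller family that produced the data. Bootstrap exploration with pseudo-rewards has logarithmic regret for rewards in a known range [Kveton et al., 2019].

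The closest works use duels between arms. These were introduced by Baransi et al. [2014] and made optimal in exponential families by Chan [2020] and Baudry et al. [2020, 2021]. A recent preprint [arXiv:2612.15875] also derives asymptotically optimal regret from pairwise comparisons, using e-values. Our proofs do not depend on it.

Several ingredients are classical. Likelihood estimation under stochastic order goes back to Brunk et al. [1966], and Hájek [1974] showed that ranks can attain optimal testing exponents. Our deviation inequality uses the cycle bijection of Spitzer [1956]. The residual statistic combines sample alignment [Hodges and Lehmann, 1963] with the multinomial test of Hoeffding [1965]. Theorem 5.4 is a bandit counterpart of adaptive estimation [Stone, 1975].

**Notations.** For a law $F$, let $Ff=\int f\,dF$, and let $gF$ be its image under a map $g$. We write $H\succeq F$ if $H(-\infty,x]\le F(-\infty,x]$ for all $x$. The Kolmogorov distance is $\|F-H\|_\infty$, and $\mathrm{TV}(f)$ is the total variation of a function. We use $\mathrm{kl}$ for the Bernoulli divergence and set $1/\infty=0$. An integer is *dyadic* if it lies in $\{1,2,4,\dots\}$.

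## 2 Stochastic Bandit with Unknown Reward Family

**Rewards.** There are $K\ge2$ arms. Arm $k$ has law $\nu_k$ on $\mathbb R$ with finite mean $\mu_k$. Its $i$-th pull returns $X_{k,i}\sim\nu_k$, and all rewards are independent. For the analysis, arm 1 has the largest mean, and $\Delta_k=\mu_1-\mu_k$.

**Regret.** Let $N_k(T)$ count the pulls of arm $k$ in $T$ rounds. The regret is $R_T=\sum_k\Delta_k\,\mathbb EN_k(T)$. A policy is *uniformly good* on a class of instances if $R_T=o(T^a)$ for every $a>0$, on every instance of the class and every relabeling of its arms.

We use one of the following assumptions at a time.

**Assumption 1 (Dominance).** $\nu_1\succeq\nu_k$ for all $k$.

A pair $(F,H)$ has *monotone likelihood ratio* (MLR) if $dF/d(F+H)$ has a nonincreasing version. This implies $H\succeq F$. A family is MLR if any two members, listed by increasing mean, form such a pair. Examples are one-parameter exponential families with a monotone sufficient statistic, and location families with a log-concave density.

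**Assumption 2 (Common noise shape).** Let $P_{u,s}$ be the law of $u+s\epsilon$, where $\epsilon$ has an unknown mean-zero law $P$. Each arm has law $\nu_k=P_{\mu_k,\sigma_k}$ with $\sigma_k\in\mathcal A$, and one of the following holds:

- *Location:* $\mathcal A=\{1\}$.
- *Location–scale:* $\mathcal A=(0,\infty)$, $P$ has no atoms, and the best arm is unique.

The policy is given $\mathcal A$ and nothing about $P$.

**Target constants.** For Assumption 1, define

$$D^{\rm rk}(F,H)=\sup\{Ff-\log He^f:\ f\text{ bounded and nonincreasing}\},\qquad D_k^{\rm rk}=D^{\rm rk}(\nu_k,\nu_1).\tag{1}$$

Without monotonicity, this supremum would be $\mathrm{KL}(F,H)$. For Assumption 2, define

$$D_k^{\rm res}(v)=\inf\{\mathrm{KL}(\nu_k,P_{u,s}):\ u\ge v,\ s\in\mathcal A\},\qquad D_k^{\rm res}=D_k^{\rm res}(\mu_1).\tag{2}$$

## 3 Permutation Exploration

### 3.1 Duel Principle

A duel compares a challenger's sample $x=(x_1,\dots,x_m)$ with an opponent's sample $y=(y_1,\dots,y_n)$. It returns a number $S(x,y)\ge0$ measuring the evidence that the challenger is not the best arm. The statistic is calibrated by its behavior under random relabeling of a pooled sample. Put $\alpha=m/(m+n)$.

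**1) Rank statistic.** Under Assumption 1, we ask whether low rewards come disproportionately from the challenger:

$$S^{\rm rk}(x,y)=\sup_{q}\Big\{\sum_{i=1}^m\log\frac{q(x_i)}{\alpha}+\sum_{j=1}^n\log\frac{1-q(y_j)}{1-\alpha}\Big\}.\tag{3}$$

The supremum is over nonincreasing $q:\mathbb R\to(0,1)$.

**2) Residual statistic.** Under Assumption 2, we remove a candidate advantage from the challenger's rewards and ask whether what remains resembles the opponent's sample.

Resemblance is measured by a histogram. Let $B=\lceil\sqrt m\rceil$. Mark the pooled order statistics of ranks $\lceil i(m+n)/B\rceil$ for $1\le i<B$. The marked points, and the open intervals that they leave, form at most $2B-1$ cells. Let $\pi_c$ be the fraction of the pooled sample in cell $c$, and let $m_c$ be the number of $x_i$ in it. Every open cell has $\pi_c\le1/B$. Set

$$G(x,y)=\sum_{c:\,m_c>0}m_c\log\frac{m_c}{m\pi_c}-2B\log(m+1).$$

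Let $\hat\mu(y)$ be a median of the means of $\lfloor\sqrt n\rfloor$ disjoint blocks of $y$, each of size $\lfloor\sqrt n\rfloor$. Let $\mathcal G(z)$ be the set of maps $g(t)=at+b$ with $a\in\mathcal A$ and $g(z)\le z$. Define

$$S^{\rm res}(x,y)=\Big(\inf_{g\in\mathcal G(\hat\mu(y))}G(g(x),y)\Big)_+.\tag{4}$$

In the location model, $\mathcal G(z)$ is the set of downward shifts, and $\hat\mu$ plays no role.

### 3.2 `PermDuel` Algorithm

Let $S_{kj}(m,n)$ be the chosen statistic for the first $m$ rewards of arm $k$ against the first $n$ rewards of arm $j$. Put

$$L(m,n)=\log\big(3Km\log_2(2n)\big),\qquad W_{kj}(m,n)=\Big(\sqrt{S_{kj}(m,n)}-4\sqrt{L(m,n)}\Big)_+^2 .$$

> **Algorithm 1: `PermDuel`.** Pull every arm once. In each later round, with current counts $N_1,\dots,N_K$:
>
> 1. Let $n_j$ be the largest dyadic integer not exceeding $N_j$.
> 2. Give each arm the virtual count
> $$V_k=\max\Big\{N_k,\ \max_{j\ne k}\ \min\big(N_k\,e^{W_{kj}(N_k,n_j)},\ 2n_j\big)\Big\}.$$
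> 3. Pull an arm with the smallest $V_k$.

**Remark 1.** Without the cap $2n_j$, the index $\log V_k$ is evidence plus log count, as in IMED [Honda and Takemura, 2015]. The cap limits how long a misleading sample from the opponent can hold an arm back.

### 3.3 Efficient Implementation

The maximization in (3) is isotonic Bernoulli regression. After sorting, pool-adjacent-violators solves it in linear time [Ayer et al., 1955]. The value $G(g(x),y)$ depends only on the ordering, with ties, of the pooled sample. Hence (4) is a minimum over $O(mn)$ orderings in the location model and $O(m^2n^2)$ orderings in the location–scale model. A duel matters only while $N_k<2n_j$, and it changes only when $k$ is pulled or $n_j$ doubles.

## 4 Evidence Design

Two quantities control the number of suboptimal pulls.

**Delay of the Best Arm.** With $\sup\emptyset=0$, let

$$Z=\sup\big\{\min(me^{W_{1j}(m,n)},2n):\ j\ne1,\ m\ge1,\ n\text{ dyadic},\ W_{1j}(m,n)>0\big\}.$$

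In every round, $V_1\le\max(N_1,Z)$.

**Undecided Sample Sizes.** Call $m\le T$ *undecided* for arm $k\neq1$ if some dyadic $n\in(m/2,T]$ satisfies

$$\sqrt{S_{k1}(m,n)}\le\sqrt{\log(2n/m)}+4\sqrt{L(m,n)}.\tag{5}$$

Let $U_k(T)$ be the number of undecided $m$.

Suppose that arm $k$ is pulled by round $T$ at a moment when $N_k=m>Z$. Then $m\le V_k\le V_1\le\max(N_1,Z)$, so $m\le V_k\le N_1<2n_1$. The cap in the duel against arm 1 is therefore inactive, and $me^{W_{k1}(m,n_1)}<2n_1$. Thus $m$ is undecided. It follows that

$$N_k(T)\le1+Z+U_k(T).\tag{6}$$

In the decisive duels, $m$ is of order $\log T$ and $n$ is of order $T$. A penalty of order $\log n$ would change the leading constant. We therefore need deviation bounds that are free of $n$.

## 5 Formal Results

### 5.1 Regret Bounds for `PermDuel`

**Theorem 5.1.** Under Assumption 1, let $\Delta_k>0$. Then $D_k^{\rm rk}>0$, and `PermDuel` with the rank statistic satisfies

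$$\limsup_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\le\frac1{D_k^{\rm rk}}.$$

Every policy that is uniformly good under Assumption 1 satisfies $\liminf_T\mathbb EN_k(T)/\log T\ge1/D_k^{\rm rk}$.

*Proof.* See Appendix A.1.

**Corollary 5.2.** If $(\nu_k,\nu_1)$ is an MLR pair, then $D_k^{\rm rk}=\mathrm{KL}(\nu_k,\nu_1)$. Hence, in every MLR family, the rank policy satisfies

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm{KL}(\nu_k,\nu_1)}.$$

Conversely, if $\mathrm{KL}(\nu_k,\nu_1)<\infty$ and the pair is not MLR, then $D_k^{\rm rk}<\mathrm{KL}(\nu_k,\nu_1)$.

*Proof.* See Appendix A.2.

The displayed constant is the Lai–Robbins lower bound. Under their regularity conditions, it cannot be improved even by a learner who knows the family.

**Theorem 5.3.** Under Assumption 1, suppose that $\mathbb E|X_{k,1}-\mu_k|^p\le\sigma^p$ for all $k$ and some $p\in(1,2]$. Let $T\ge K$ and $\Lambda=\log(3KT\log_2(2T))$. For an absolute constant $C$, the rank policy satisfies

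$$R_T\le C\sigma(K\Lambda)^{1-1/p}\,T^{1/p}+C\Lambda\sum_k\Delta_k .$$

*Proof.* See Appendix A.3.

The $\Omega(\sigma K^{1-1/p}T^{1/p})$ lower bound of Bubeck et al. [2013] uses laws on a common two-point support, which satisfy Assumption 1. The first term is thus optimal up to its logarithm. Without a structural assumption, adaptation to $p$ or $\sigma$ has an unavoidable cost [Genalti et al., 2024].

**Theorem 5.4.** Under Assumption 2, let $\Delta_k>0$. Then $D_k^{\rm res}>0$, and `PermDuel` with the residual statistic satisfies

$$\limsup_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\le\frac1{D_k^{\rm res}(\mu_1)}.$$

Every policy that knows $P$ and is uniformly good on the model with that $P$ satisfies $\liminf_T\mathbb EN_k(T)/\log T\ge1/D_k^{\rm res}(\mu_1+)$.

*Proof.* See Appendix A.1.

The bounds agree whenever $D_k^{\rm res}(\cdot)$ is right-continuous at $\mu_1$. This function is monotone, so for given $P$ and $\nu_k$ they agree for all but countably many $\mu_1$.

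### 5.2 Validate the Duels

**Lemma 5.5.** Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim H$ be independent, with $F\succeq H$. For all $m,n\ge1$ and $s\ge0$,

$$\mathbb P\big(S^{\rm rk}(X,Y)\ge s\big)\le\sqrt{8m}\,\exp\Big(-\big(\sqrt s-\sqrt{3+2\log m}\big)_+^2\Big).\tag{7}$$

*Proof.* See Appendix A.4.

Thus maximizing over all monotone scores costs only a logarithm of the challenger's sample size.

**Lemma 5.6.** If $X_1,\dots,X_m,Y_1,\dots,Y_n$ are i.i.d., then $\mathbb Ee^{G(X,Y)}\le1$. In particular, $G(X,Y)_+$ satisfies (7).

*Proof.* See Appendix A.5.

### 5.3 Validate the Delay

**Lemma 5.7.** With the rank statistic under Assumption 1, $\mathbb EZ\le1$. With the residual statistic under Assumption 2, $\mathbb EZ<\infty$.

*Proof.* See Appendix A.6.

### 5.4 Validate the Constants

Let $\hat\nu_{k,m}$ and $\hat\mu_{k,m}$ be the empirical law and the median of means of the first $m$ rewards of arm $k$.

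**Lemma 5.8.** Let $\Delta_k>0$. Let $(S,D)$ be $(S^{\rm rk},D_k^{\rm rk})$ under Assumption 1, or $(S^{\rm res},D_k^{\rm res})$ under Assumption 2. Then $D>0$. For every $d\in(0,D)$, there are $c,\eta>0$ with the following property. If $m\ge1/\eta$, $n\ge m/2$ and

$$\|\hat\nu_{k,m}-\nu_k\|_\infty\le\eta,\qquad\|\hat\nu_{1,n}-\nu_1\|_\infty\le\eta,\qquad|\hat\mu_{1,n}-\mu_1|\le\eta,\tag{8}$$

then $S_{k1}(m,n)\ge cm$. If also $n\ge m/\eta$, then $S_{k1}(m,n)\ge dm$.

*Proof.* See Appendix A.7.

The last lemma supplies the confusing instance for the lower bound in Theorem 5.1.

**Lemma 5.9.** Let $F,H$ have finite means, and let $d>D^{\rm rk}(F,H)$. There is a law $Q'\succeq H$, with finite mean strictly larger than that of $H$, such that $\mathrm{KL}(F,Q')<d$.

*Proof.* See Appendix A.8.

## 6 Examples

The table gives $D$ in the optimal count $\mathbb EN_k(T)\sim(\log T)/D$. Rows with the same statistic are served by the same policy.

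| Rewards | Statistic | $D$ |
|---|---|---|
| Regular natural exponential family | rank | $\mathrm{KL}(\nu_k,\nu_1)$ |
| Laplace with unit scale | rank | $\Delta_k+e^{-\Delta_k}-1$ |
| $\log X_{k,i}\sim N(\theta_k,1)$ | rank | $(\theta_1-\theta_k)^2/2$ |
| Student noise with finite mean | location | $\mathrm{KL}(\nu_k,\nu_1)$ |
| Gaussian with variances $\sigma_k^2$ | location–scale | $\frac12\log(1+\Delta_k^2/\sigma_k^2)$ |
| Uniform on intervals of length $w_k$ | location–scale | $\log(1+2\Delta_k/w_k)$ |

The constant in the analyses of mean-based sub-sampling is the Cramér rate $\sup_\lambda\{\lambda\mu_k-\log\mathbb Ee^{\lambda X_{1,1}}\}$. For Laplace noise and small gaps, it is about $\Delta_k^2/4$, half the optimal value. For Student noise, it is zero.

The three variants cannot be merged. Student likelihood ratios are not monotone, so Theorem 5.1 and Corollary 5.2 show that a policy attaining the fourth row is not uniformly good under Assumption 1. Likewise, a policy attaining $\Delta_k^2/(2\sigma^2)$ on equal-variance Gaussian arms violates the location–scale lower bound.

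## 7 Conclusion

Asymptotic optimality does not require knowing the reward family in MLR, location or location–scale models. The best arm is pulled so often that its sample can stand in for its law, and a permutation statistic extracts the full divergence from that sample. Each guarantee requires its structural assumption, and we claim nothing when that assumption fails. Theorem 5.4 is asymptotic for each fixed instance. It leaves a gap at the at most countably many points where the known-noise constant jumps.

## A Proofs of Main Results

### A.1 Proof of Theorems 5.1 and 5.4

**Upper bounds.** Let $D$ be the relevant constant. Fix $d\in(0,D)$, and take $c,\eta$ from Lemma 5.8. Let $m_0$ be the least integer at least $1/\eta$ such that (8) holds for all $m\ge m_0$ and $n\ge m_0/2$. Lemma C.3 and a union bound give $\mathbb Em_0<\infty$.

Let $m\ge m_0$ be undecided, with $n$ as in (5). If $n<m/\eta$, then

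$$\sqrt{cm}\le\sqrt{\log(2/\eta)}+4\sqrt{L(m,m/\eta)}.$$

The right side is $O(\sqrt{\log m})$, so $m\le m_1$ for a deterministic $m_1$ independent of $T$.

If $n\ge m/\eta$, then

$$\sqrt{dm}\le\sqrt{\log(2T)}+4\sqrt{L(m,T)}.$$

Since $m\le T$, this first gives $m=O(\log T)$. Hence $L(m,T)=O(\log\log T)$, and the same inequality gives $m\le(1+o(1))(\log T)/d$, with a deterministic $o(1)$.

By (6),

$$\mathbb EN_k(T)\le1+\mathbb EZ+\mathbb Em_0+m_1+(1+o(1))\frac{\log T}d .$$

Apply Lemma 5.7, divide by $\log T$, and let $T\to\infty$ and then $d\uparrow D$.

**Lower bounds.** For Theorem 5.1, we may assume $D_k^{\rm rk}<\infty$. Take $d>D_k^{\rm rk}$, and replace $\nu_k$ by the law $Q'$ of Lemma 5.9 for $(F,H)=(\nu_k,\nu_1)$. Since $Q'\succeq\nu_1\succeq\nu_j$, the new instance satisfies Assumption 1 with unique best arm $k$. Lemma C.1 gives $\liminf\mathbb EN_k(T)/\log T\ge1/d$. Let $d\downarrow D_k^{\rm rk}$.

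For Theorem 5.4, replace $\nu_k$ by $P_{u,s}$ with $u>\mu_1$ and $s\in\mathcal A$. Apply Lemma C.1 and optimize over $(u,s)$. ∎

### A.2 Proof of Corollary 5.2

Write $F=\nu_k$ and $H=\nu_1$. Lemma C.2 gives $D^{\rm rk}(F,H)\le\mathrm{KL}(F,H)$.

Suppose that $\rho=dF/d(F+H)$ is nonincreasing. Let $f=\log(\rho/(1-\rho))$, and let $f_M$ be $f$ clipped to $[-M,M]$. Then $He^{f_M}\le He^f+e^{-M}\le1+e^{-M}$. The negative part of $f$ is $F$-integrable, so monotone convergence gives $Ff_M\to\mathrm{KL}(F,H)$. This proves equality.

Conversely, suppose that $D^{\rm rk}(F,H)=\mathrm{KL}(F,H)<\infty$. Let $H_f$ have density $e^f/He^f$ with respect to $H$. Along a maximizing sequence in (1),

$$\mathrm{KL}(F,H_f)=\mathrm{KL}(F,H)-(Ff-\log He^f)\to0 .$$

By Pinsker's inequality, these nonincreasing densities converge to $dF/dH$ in $L^1(H)$. Pass to a subsequence that converges almost everywhere. Its pointwise limit superior $r$ is a nonincreasing version of $dF/dH$. Then $r/(1+r)$ is a nonincreasing version of $\rho$. ∎

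### A.3 Proof of Theorem 5.3

Fix $k$ with $\Delta=\Delta_k>0$, and write $F=\nu_k$ and $H=\nu_1$. Define

$$h=\sup\big\{F\phi-H\phi-2F\phi^2-2H\phi^2:\ \phi\text{ nonincreasing},\ |\phi|\le\tfrac12\big\}.$$

Since $\pm t-2t^2\le1/8$, we have $h\le1/4$. Step 2 shows that $h>0$.

**Step 1: Bound the pulls in terms of $h$.** Let $s=\min(m,n)$. Taking $q=(m+s\phi)/(m+n)$ in (3) gives

$$e^{-S_{k1}(m,n)}\le\prod_{i\le m}\Big(1+\frac sm\phi(X_{k,i})\Big)^{-1}\prod_{j\le n}\Big(1-\frac sn\phi(X_{1,j})\Big)^{-1}.$$

For $|t|\le1/2$, we have $(1+t)^{-1}\le1-t+2t^2$. Using independence and $s/m,s/n\le1$, and then optimizing over $\phi$, we obtain $\mathbb Ee^{-S_{k1}(m,n)}\le e^{-sh}$.

Condition (5) implies $S_{k1}(m,n)\le25\Lambda$, and $n>m/2$ implies $s>m/2$. There are at most $e^\Lambda$ dyadic $n\le T$. By Markov's inequality, $m$ is undecided with probability at most $\min(1,e^{26\Lambda-hm/2})$. Summing over $m$ and using (6) and Lemma 5.7,

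$$\mathbb EN_k(T)\le2+\frac{52\Lambda+2}h\le\frac{55\Lambda}h.\tag{9}$$

**Step 2: Compare $h$ with the gap.** Let $z=(\mu_1+\mu_k)/2$.

Suppose that $\Delta>16\sigma$. Markov's inequality gives $F(z,\infty)\le1/8$ and $H(-\infty,z]\le1/8$. Take $\phi=1/4$ on $(-\infty,z]$ and $\phi=-1/4$ elsewhere. Then $h\ge3/8-1/4=1/8$.

Suppose that $\Delta\le16\sigma$, and let $v=\sigma+\Delta/2\le9\sigma$. Both laws have $p$-th absolute moment about $z$ at most $v^p$. Let $\chi$ clip to $[-1/2,1/2]$, so that $|t-\chi(t)|\le|t|^p$ and $\chi(t)^2\le|t|^p$. For $\theta>0$, the choice $\phi(x)=-\chi(\theta(x-z))$ gives

$$h\ge\theta\Delta-6\theta^pv^p.$$

With $\theta^{p-1}=\Delta/(12v^p)$, this becomes $\Delta^p\le12v^p(2h)^{p-1}$. Hence $\Delta\le108\,\sigma h^{1-1/p}$.

**Step 3: Sum over arms.** By (9), an arm with $\Delta_k>16\sigma$ contributes at most $440\Lambda\Delta_k$ to the regret. Any other suboptimal arm contributes at most $108\,\sigma(55\Lambda)^{1-1/p}(\mathbb EN_k(T))^{1/p}$. Hölder's inequality gives $\sum_k(\mathbb EN_k(T))^{1/p}\le K^{1-1/p}T^{1/p}$. ∎

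### A.4 Proof of Lemma 5.5

Let $N=m+n$ and $\psi(a,\ell)=\ell\,\mathrm{kl}(a/\ell,\alpha)$.

**Step 1: Reduce to a random word.** Write $X_i=F^{-1}(\xi_i)$ and $Y_j=H^{-1}(\xi_j')$ with independent uniform variables. Dominance gives $q(X_i)\le q(H^{-1}(\xi_i))$, and $q\circ H^{-1}$ is nonincreasing. Sort the $N$ uniform variables. Set $z_i=1$ if the $i$-th smallest belongs to the first sample, and $z_i=0$ otherwise. Then $z$ is a uniformly random binary word with $m$ ones, and

$$S^{\rm rk}\le S^*:=\sup_{1>q_1\ge\dots\ge q_N>0}\ \sum_{i=1}^N\Big[z_i\log\frac{q_i}\alpha+(1-z_i)\log\frac{1-q_i}{1-\alpha}\Big].$$

**Step 2: Pass from words to cycles.** Generate $z$ by randomly ordering $N$ distinct items, of which $m$ have label 1 and the rest have label 0. Perturb the labels by fixed amounts smaller than $1/(2N^2)$, so that distinct nonempty sets of items have distinct averages. A strict inequality between perturbed averages implies the weak inequality between the original averages.

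Cut an ordering at the vertices of the least concave majorant of its perturbed partial sums. The resulting blocks have strictly decreasing perturbed averages. Each proper initial segment of a block has a strictly smaller perturbed average than the block. Read each block as a cycle to obtain a permutation $\tau$.

This map is injective. The averages determine the order of the cycles. A cycle has at most one admissible starting point, because if both $uv$ and $vu$ were admissible, then $u$ and $v$ would both have averages below that of $uv$. There are $N!$ orderings and $N!$ permutations, so $\tau$ is uniform.

Consider a block of length $\ell$ with $a$ ones. The partial sums of $z_i-a/\ell$ in the block are nonpositive and end at zero. Since $\log(q_i/(1-q_i))$ is nonincreasing, summation by parts gives

$$\sum_{i\in\text{block}}\Big(z_i-\frac a\ell\Big)\log\frac{q_i}{1-q_i}\le0 .$$

So replacing each $z_i$ by $a/\ell$ can only increase the block's contribution to $S^*$. Each resulting term is at most $\mathrm{kl}(a/\ell,\alpha)$. Therefore $S^*\le\sum_c\psi(a_c,\ell_c)$, where cycle $c$ of $\tau$ has length $\ell_c$ and contains $a_c$ ones.

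**Step 3: Make the labels independent.** Fix $\lambda\in(0,1)$. Let $w(a,\ell)=e^{\lambda\psi(a,\ell)}$ for $a\le m$, and $w(a,\ell)=1$ for $a>m$. Put $w_\ell=\mathbb E\,w(\mathrm{Bin}(\ell,\alpha),\ell)\ge1$.

Draw i.i.d. Bernoulli$(\alpha)$ labels, independently of $\tau$. By Lemma C.4, they contain exactly $m$ ones with probability at least $(8m)^{-1/2}$. Conditional on this event, the pairs $(a_c,\ell_c)$ have the law from Step 2. Consequently,

$$\mathbb Ee^{\lambda S^*}\le\sqrt{8m}\ \mathbb E\prod_cw_{\ell_c}.$$

By the cycle-index formula in Lemma C.4, the last expectation is the coefficient of $t^N$ in

$$\exp\Big(\sum_{\ell\ge1}\frac{w_\ell t^\ell}\ell\Big)=\frac1{1-t}\exp\Big(\sum_{\ell\ge1}\frac{(w_\ell-1)t^\ell}\ell\Big).$$

The exponential on the right has nonnegative coefficients. The coefficient of $t^N$ is thus at most $e^\Sigma$, where

$$\Sigma=\sum_{\ell\ge1}\frac{w_\ell-1}\ell=\sum_{a=0}^m\ \sum_{\ell\ge\max(a,1)}\frac1\ell\binom\ell a\alpha^a(1-\alpha)^{\ell-a}\big(e^{\lambda\psi(a,\ell)}-1\big).$$

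**Step 4: Sum over lengths.** Since $(1-\alpha)^{1-\lambda}\le1-(1-\lambda)\alpha$, the term $a=0$ equals

$$\log\frac\alpha{1-(1-\alpha)^{1-\lambda}}\le\log\frac1{1-\lambda}\le\frac\lambda{1-\lambda}.$$

For $a\ge1$, use $\frac1\ell\binom\ell a=\frac1a\binom{\ell-1}{a-1}$. The inner sum is then $\frac1a\mathbb E[e^{\lambda\psi(a,J)}-1]$, where $J$ is the time of the $a$-th success in Bernoulli$(\alpha)$ trials. Chernoff's bound gives

$$\mathbb P(J\le\ell)=\mathbb P(\mathrm{Bin}(\ell,\alpha)\ge a)\le e^{-\psi(a,\ell)}\quad\text{for }a\le\ell\le a/\alpha,$$

$$\mathbb P(J\ge\ell)\le\mathbb P(\mathrm{Bin}(\ell,\alpha)\le a)\le e^{-\psi(a,\ell)}\quad\text{for }\ell\ge a/\alpha.$$

Apply these on each side of $a/\alpha$ at the nearest $\ell$ with $\psi(a,\ell)\ge x$. This gives $\mathbb P(\psi(a,J)\ge x)\le2e^{-x}$. Integrating the tail yields $\mathbb E[e^{\lambda\psi(a,J)}-1]\le2\lambda/(1-\lambda)$. With $A=3+2\log m$, we conclude that

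$$\Sigma\le\frac\lambda{1-\lambda}\Big(1+2\sum_{a=1}^m\frac1a\Big)\le\frac{\lambda A}{1-\lambda}.$$

For $s>A$, Markov's inequality with $\lambda=1-\sqrt{A/s}$ gives (7). For $s\le A$, the bound is trivial. ∎

### A.5 Proof of Lemma 5.6

Condition on the pooled multiset. The cells and the $\pi_c$ are then fixed, and $X$ is a sample drawn without replacement.

Let $m'=(m'_c)$ be any vector of counts on the nonempty cells with total $m$. Put $u_{m'}(x)=m'_c/(m\pi_c)$ for $x$ in cell $c$. This function has pooled mean 1, so Maclaurin's inequality (Lemma C.4) gives $\mathbb E\prod_iu_{m'}(X_i)\le1$. Moreover,

$$\exp\Big(\sum_cm_c\log\frac{m_c}{m\pi_c}\Big)\le\sum_{m'}\prod_{i=1}^mu_{m'}(X_i),$$

because the left side is the term in which $m'$ is the observed count vector. There are at most $(m+1)^{2B}$ terms, so $\mathbb Ee^G\le1$. Hence $\mathbb P(G_+\ge s)\le e^{-s}$, which implies (7). ∎

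### A.6 Proof of Lemma 5.7

**Rank statistic.** Each $S_{1j}(m,n)$ satisfies (7). Write $L=L(m,n)$ and $W=W_{1j}(m,n)$. Since $L\ge\log(6m)\ge1$, we have $3+2\log m\le4L$. For $x\ge0$, it follows that

$$\mathbb P(W>x)\le\sqrt{8m}\,e^{-(\sqrt x+2\sqrt L)^2}\le\sqrt{8m}\,e^{-4L}e^{-x-4\sqrt x}.$$

Since $\int_0^\infty e^{-4\sqrt x}dx=1/8$,

$$\mathbb E[e^W\mathbf 1\{W>0\}]=\mathbb P(W>0)+\int_0^\infty e^x\,\mathbb P(W>x)\,dx\le4\sqrt m\,e^{-4L}.$$

Bounding the supremum in $Z$ by a sum, with $n=2^r$, gives

$$\mathbb EZ\le K\sum_{m\ge1}\sum_{r\ge0}\frac{4m^{3/2}}{(3Km(r+1))^4}\le1.\tag{10}$$

**Residual statistic.** For $j\ne1$, let $a_j=\sigma_j/\sigma_1$ and $g_j(x)=\mu_j+a_j(x-\mu_1)$. Then $g_j\nu_1=\nu_j$, and

$$g_j(z)-z=(a_j-1)(z-\mu_j)-a_j\Delta_j .$$

Under Assumption 2, either $a_j=1$ or $\Delta_j>0$. So there is $\eta_j>0$ such that $g_j\in\mathcal G(z)$ whenever $|z-\mu_j|\le\eta_j$.

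On the event $|\hat\mu_{j,n}-\mu_j|\le\eta_j$, we therefore have, for every $m$,

$$S_{1j}(m,n)\le\tilde S_j(m,n):=G\big((g_j(X_{1,i}))_{i\le m},\,(X_{j,i})_{i\le n}\big)_+.$$

By Lemma 5.6, $\tilde S_j$ satisfies (7) unconditionally, so the calculation leading to (10) applies to it. Off this event, the cap bounds the contribution of $(j,n)$ to $Z$ by $2n$. Hence, by Lemma C.3,

$$\mathbb EZ\le1+\sum_{j\ne1}\ \sum_{n\text{ dyadic}}2n\,\mathbb P(|\hat\mu_{j,n}-\mu_j|>\eta_j)<\infty.\qquad∎$$

### A.7 Proof of Lemma 5.8

Write $F=\nu_k$, $H=\nu_1$, $\hat F=\hat\nu_{k,m}$ and $\hat H=\hat\nu_{1,n}$.

**Step 1: Positivity.** In the rank case, $\mu_k<\mu_1$ gives an $x$ with $F(-\infty,x]>H(-\infty,x]$. A small positive multiple of the indicator of $(-\infty,x]$ then shows that $D>0$. In the residual case, positivity is part of Lemma B.2.

**Step 2: Choose finitely many scores.** Call $g$ *admissible* if it is the identity in the rank case, or lies in $\mathcal G(\hat\mu_{1,n})$ in the residual case. Fix $d'\in(d,D)$. There is a finite set $\mathcal F$ of functions of bounded variation such that, for small $\eta$, every admissible $g$ has an $f\in\mathcal F$ with

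$$F(f\circ g)-\log He^f>d'.$$

In the rank case, (1) provides a single nonincreasing $f$. In the residual case, use Lemma B.2.

Below, $O(\eta)$ hides constants that depend only on $\mathcal F$. Since $\mathrm{TV}(f\circ g)=\mathrm{TV}(f)$, condition (8) and Lemma C.3 give

$$\hat F(f\circ g)-\log\hat He^f\ge d'-O(\eta).\tag{11}$$

Let $\Pi_g=\alpha\,g\hat F+(1-\alpha)\hat H$ be the pooled law, and let $\Phi_g(f)=\hat F(f\circ g)-\log\Pi_ge^f$.

**Step 3: Large opponent sample.** If $n\ge m/\eta$, then $\alpha\le\eta$, and (11) gives $\Phi_g(f)\ge d'-O(\eta)$.

**Step 4: Any $n\ge m/2$.** For small $\eta$, (11) and Jensen's inequality give $\hat F(f\circ g)-\hat Hf\ge d$. Since $1-\alpha\ge1/3$, we get $\hat F(f\circ g)-\Pi_gf\ge d/3$. Let $\beta$ bound $|f|$ for all $f\in\mathcal F$, and put $\theta=d/(3\beta^2)$. Hoeffding's lemma gives

$$\Phi_g(\theta f)\ge\frac{\theta d}3-\frac{\theta^2\beta^2}2=\frac{d^2}{18\beta^2}.$$

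**Step 5: Conclude.** By Lemma B.1,

$$\frac{S_{k1}(m,n)}m\ge\inf_{g\text{ admissible}}\ \max_{f\in\mathcal F\cup\theta\mathcal F}\Phi_g(f)-\varepsilon_m,$$

where $\varepsilon_m\to0$ is deterministic. Since $m\ge1/\eta$, both claims hold for small enough $\eta$, with $c=d^2/(36\beta^2)$. ∎

### A.8 Proof of Lemma 5.9

Write $D=D^{\rm rk}(F,H)<\infty$.

**Step 1: Finite supports.** Suppose first that $F+H$ has finitely many atoms and no other mass. Plot the cumulative mass of $F$ against that of $F+H$. The least concave majorant divides the atoms into consecutive blocks $I$. The ratios $F(I)/H(I)\in[0,\infty]$ are nonincreasing, and every initial segment $I'$ of $I$ satisfies $F(I')H(I)\le H(I')F(I)$.

On $I$, set $Q=\frac{H(I)}{F(I)}F$ if $F(I)>0$, and $Q=H$ otherwise. Then $Q(I)=H(I)$ and $Q(I')\le H(I')$, so $Q\succeq H$. Also,

$$\mathrm{KL}(F,Q)=\sum_IF(I)\log\frac{F(I)}{H(I)}\le D.$$

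The inequality follows by clipping the nonincreasing function equal to $\log(F(I)/H(I))$ on $I$, as in Appendix A.2.

**Step 2: General laws.** Take nondecreasing maps $\varphi_r$ with finite range that converge pointwise to the identity. By (1), $D^{\rm rk}(\varphi_rF,\varphi_rH)\le D$. Step 1 gives $Q_r\succeq\varphi_rH$ with $\mathrm{KL}(\varphi_rF,Q_r)\le D$.

A subsequence of $Q_r$ converges weakly on $[-\infty,\infty]$ to a law $Q$. Weak limits preserve dominance, so $Q\succeq H$. Lemma C.2 gives $\mathrm{KL}(F,Q)\le D$.

**Step 3: Adjust the mean.** Couple $Y\sim H$ and $Y'\sim Q$ so that $Y\le Y'$, and let $X\sim F$ be independent of them. Let $Q^M$ be the law of $\max(Y,\min(Y',M))$, and let $R$ be the law of $\max(X,Y+1)$. Both laws dominate $H$ and have finite means, and the mean of $R$ exceeds that of $H$. For $\varepsilon\in(0,1)$, the mixture $Q'=(1-\varepsilon)Q^M+\varepsilon R$ thus has the required order and mean.

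On $(-\infty,M)$, we have $Q^M=Q$. On $[M,\infty)$, we have $R\ge F/2$ as measures, once $\mathbb P(Y+1\le M)\ge1/2$. Therefore

$$\mathrm{KL}(F,Q')\le\int_{(-\infty,M)}\log\frac{dF}{dQ}\,dF+\log\frac1{1-\varepsilon}+F[M,\infty)\log\frac2\varepsilon .$$

As $M\to\infty$, the right side tends to $\mathrm{KL}(F,Q)-\log(1-\varepsilon)$. This is below $d$ for small $\varepsilon$. ∎

## B Proofs of Technical Lemmas

### B.1 Each Statistic Dominates Fixed Scores

**Lemma B.1.** Let $\hat F$ be the empirical law of $x$, let $\Pi$ be the pooled empirical law of $(x,y)$, and let $\Phi(f)=\hat Ff-\log\Pi e^f$. For bounded nonincreasing $f$, we have $S^{\rm rk}(x,y)\ge m\Phi(f)$. For $f$ of bounded variation,

$$\frac{G(x,y)}m\ge\Phi(f)-\frac{e^{\|f\|_\infty}\mathrm{TV}(e^f)}B-\frac{2B\log(m+1)}m.$$

*Proof.* Let $u=e^f/\Pi e^f$, and take $q=mu/(mu+n)$ in (3). The objective becomes

$$\sum_{i=1}^m\log u(x_i)-(m+n)\,\Pi\log\big(1+\alpha(u-1)\big).$$

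Since $\log(1+t)\le t$ and $\Pi u=1$, this is at least $m\Phi(f)$.

For the second claim, let $\bar f$ equal the supremum of $f$ on each cell. Applying Lemma C.2 to the cell frequencies gives

$$\frac1m\sum_cm_c\log\frac{m_c}{m\pi_c}\ge\hat F\bar f-\log\Pi e^{\bar f}\ge\hat Ff-\log\Pi e^{\bar f}.$$

On singleton cells, $\bar f=f$. Each open cell has mass at most $1/B$, and the oscillations of $e^f$ over these cells sum to at most $\mathrm{TV}(e^f)$. So $\Pi e^{\bar f}\le\Pi e^f+\mathrm{TV}(e^f)/B$. The claim follows from $\Pi e^f\ge e^{-\|f\|_\infty}$. ∎

### B.2 Finitely Many Scores Suffice

**Lemma B.2.** Under Assumption 2, let $\Delta_k>0$, $F=\nu_k$ and $H=\nu_1$. Then $D_k^{\rm res}>0$. For each $d'<D_k^{\rm res}$, there are $\eta>0$ and a finite set $\mathcal F$ of functions of bounded variation such that

$$\max_{f\in\mathcal F}\{F(f\circ g)-\log He^f\}>d'\qquad\text{whenever }|z-\mu_1|\le\eta\text{ and }g\in\mathcal G(z).$$

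*Proof.* As $g$ ranges over $\mathcal G(\mu_1)$, the law $g^{-1}H$ ranges over the $P_{u,s}$ with $u\ge\mu_1$ and $s\in\mathcal A$. Since KL is invariant under affine bijections,

$$D_k^{\rm res}=\inf_{g\in\mathcal G(\mu_1)}\mathrm{KL}(gF,H).\tag{12}$$

Work in the compact metrizable space of laws on $[-\infty,\infty]$. Let $\mathcal C_\eta$ be the closure of $\{gF:g\in\mathcal G(z),\ |z-\mu_1|\le\eta\}$, and let $\mathcal C=\bigcap_{\eta>0}\mathcal C_\eta$.

We claim that every $Q\in\mathcal C$ with $\mathrm{KL}(Q,H)<\infty$ equals $gF$ for some $g\in\mathcal G(\mu_1)$. Write $Q=\lim g_iF$ with $g_i\in\mathcal G(z_i)$ and $z_i\to\mu_1$. Since $Q\ll H$, it has no mass at $\pm\infty$. In the location model, the shifts are therefore bounded and converge along a subsequence. In the location–scale model, $F$ and $Q$ have no atoms, so Lemma C.5 applies. In both cases, the coefficients of $g_i$ converge along a subsequence to those of an increasing affine map $g$ with $Q=gF$. Finally, $g(\mu_1)=\lim g_i(z_i)\le\mu_1$, which proves the claim.

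If $D_k^{\rm res}=0$, then (12) and Pinsker's inequality give $H\in\mathcal C$. By the claim, $H=gF$. Taking means gives $\mu_1=g(\mu_k)<g(\mu_1)\le\mu_1$, a contradiction.

The claim and (12) show that $\mathrm{KL}(Q,H)>d'$ for all $Q\in\mathcal C$. Continuous functions of bounded variation are uniformly dense in $C[-\infty,\infty]$. By Lemma C.2, the open sets $\{Q:Qf-\log He^f>d'\}$ indexed by these functions cover $\mathcal C$. Choose a finite subcover. The compact sets $\mathcal C_\eta$ decrease to $\mathcal C$, so this subcover also covers $\mathcal C_\eta$ for some $\eta>0$. ∎

## C Supporting Lemmas

**Lemma C.1 (Change of measure; Lai and Robbins, 1985; Garivier et al., 2019).** Let instances $\nu,\nu'$ differ only in arm $k$, which is suboptimal in $\nu$ and uniquely best in $\nu'$. If a policy has $R_T=o(T^a)$ on both for every $a>0$, then $\liminf_T\mathbb E_\nu N_k(T)/\log T\ge1/\mathrm{KL}(\nu_k,\nu_k')$.

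**Lemma C.2 (Donsker–Varadhan; Dupuis and Ellis, 1997, Lemma 1.4.3).** On a Polish space, $\mathrm{KL}(F,H)=\sup_f\{Ff-\log He^f\}$. The supremum may be taken over bounded measurable functions or over bounded continuous functions. In particular, KL is jointly lower semicontinuous under weak convergence.

**Lemma C.3 (Estimation bounds).** For laws $F,F'$ and $f$ of bounded variation, $|Ff-F'f|\le\mathrm{TV}(f)\|F-F'\|_\infty$. For every arm $j$ and $\eta>0$,

$$\mathbb P(\|\hat\nu_{j,n}-\nu_j\|_\infty>\eta)\le2e^{-2n\eta^2},\qquad\mathbb P(|\hat\mu_{j,n}-\mu_j|>\eta)\le e^{-\lfloor\sqrt n\rfloor/8},$$

where the second bound holds for all large $n$.

The deterministic bound is integration by parts, and the first tail bound is from Massart [1990]. For the second, the weak law of large numbers shows that each block mean eventually errs by more than $\eta$ with probability at most $1/4$. Hoeffding's inequality then bounds the probability that half of the blocks err.

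**Lemma C.4 (Counting facts).**

1. For $0<m<N$, $\mathbb P(\mathrm{Bin}(N,m/N)=m)\ge(8m(1-m/N))^{-1/2}$ [Cover and Thomas, 2006, Lemma 17.5.1].
2. For a uniform permutation of $N$ items with cycle lengths $\ell_c$, the expectation $\mathbb E\prod_cw_{\ell_c}$ is the coefficient of $t^N$ in $\exp(\sum_\ell w_\ell t^\ell/\ell)$ (the cycle-index formula).
3. If $m$ numbers are sampled without replacement from a nonnegative population with mean $\bar u$, their expected product is at most $\bar u^m$ (Maclaurin's inequality).

**Lemma C.5 (Convergence of types; Billingsley, 1995, Theorem 14.2).** Let $F,Q$ be nondegenerate laws on $\mathbb R$, and let $g_i(x)=a_ix+b_i$ with $a_i>0$. If $g_iF\to Q$ weakly, then $a_i\to a>0$ and $b_i\to b$, and $Q$ is the image of $F$ under $x\mapsto ax+b$.
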